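# Assouad Density and Least Favorable Priors in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-class learning with a known noise rate and a known marginal distribution, Haussler and Opper showed that the worst case constant in front of $\log n$ in the cumulative minimax relative entropy risk is the Assouad density of the class. We ask whether one marginal and one prior, both independent of $n$, can have Bayes risk asymptotic to the worst case minimax risk. For an infinite class of finite Vapnik-Chervonenkis dimension, we prove that this is possible only if the Assouad density is an integer. If it is not, then under every marginal some Bayes method beats the worst case minimax risk by a fixed factor, at every target, for infinitely many $n$. The factor cannot be bounded in terms of the density and the dimension: for each non-integer $s>1$ we construct classes of density $s$ and dimension $\lceil s\rceil$ for which it is arbitrarily close to 1. The same method shows that every class of finite star number has integer density.

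## 1 Introduction

A minimax bound for a classification problem says that, at each sample size, some distribution in the model class is hard to learn. The hard distribution may change with the sample size. A learner who predicts the labels of a growing sequence of examples faces only one distribution, so it matters whether a single choice by nature remains hard as the sample grows.

We study this question for noisy two-class learning. Instances are drawn from a marginal distribution $P$ and labeled by a target function from a class $\mathcal F$, and each label is flipped with a fixed probability. Haussler and Opper [16] proved that, in the worst case over $P$, the upper limit of the cumulative minimax relative entropy risk divided by $\log n$ is the Assouad density of $\mathcal F$. This density is the exponent of the growth function, and it need not be an integer [4].

Their lower bound uses a fixed marginal, but a different prior on $\mathcal F$ for each $n$. In smooth parametric families no such change is needed, because Jeffreys' prior is asymptotically least favorable [9]. Haussler and Opper asked how far this extends to general model classes. They also asked for tighter lower bounds to set against the upper bound given by the logarithm of the growth function.

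We find an arithmetic obstruction. Let $\mathcal F$ be infinite, with finite Vapnik-Chervonenkis (VC) dimension. If a fixed marginal and a fixed prior attain the worst case minimax risk, even to first order, then for some integer $k$ the growth function lies between $\lfloor n/k\rfloor^k$ and $n^{k+o(1)}$. Thus a class may have worst case minimax risk $\frac32\log n$, but no fixed prior on that class has Bayes risk asymptotic to $\frac32\log n$. We complement this with examples of every non-integer density $s>1$ in which a fixed prior loses only an arbitrarily small fraction of the risk.

The plan of the paper is this. Section 2 defines the risks, and section 3 relates the worst case minimax risk to the growth function. Section 4 proves the combinatorial lemma that produces the integer $k$. The main theorem is in section 5, and the examples are in section 6. In section 7 we apply the lemma again, to show that classes of finite star number have integer density. Section 8 lists open problems.

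Lower bounds for a fixed distribution were studied for the 0-1 loss by Antos and Lugosi [2], who showed that the growth function does not determine them. Bousquet, Hanneke, Moran, Shafer and Tolstikhin [7] characterized such bounds, along infinitely many sample sizes, to within universal constant factors. For logarithmic loss, Wu and Szpankowski [21] have obtained regret of order $\log n$ for VC classes even when the marginal is unknown. These results determine orders of magnitude. The effect studied here lies in the leading constant.

Integer exponents are known for semilinear classes [5], and for two variants of the density: the density over indiscernible sequences [12] and the thicket density [6]. Non-integer densities occur already for semialgebraic classes [3]. The closest antecedent of our counting argument is the proof of the Füredi-Hajnal conjecture by Marcus and Tardos [19], extended to higher dimensions by Klazar and Marcus [18]. From it we take the idea of setting aside "wide" objects, which are few by the pigeonhole principle. Their arguments use the rows and columns of a matrix, whereas a general VC class has no such product structure. We know of no earlier connection between least favorable priors and integrality of the density.

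## 2 Using Bayes risk to measure sustained difficulty

### 2.1 General setting

Let $\mathcal F$ be a class of measurable $\{\pm1\}$-valued functions on an instance space $X$, and fix a noise rate $0<\lambda<1/2$. Given a marginal $P$ and a target $f\in\mathcal F$, the examples $(X_t,Y_t)$ are independent, $X_t$ has distribution $P$, and $Y_t$ is $f(X_t)$ with its sign flipped independently with probability $\lambda$. Write $S_n$ for the first $n$ examples and $P_f(y|x)$ for the conditional distribution of a label. Logarithms are natural, and $[n]=\{1,\ldots,n\}$.

A method $\hat P$ specifies a predictive distribution $\hat P(y|x,S_{t-1})$ for every $t$. It may depend on $\mathcal F$, $P$ and $\lambda$. Its cumulative risk is
$$R_{n,\hat P}(f)=\sum_{t=1}^n E\log\frac{P_f(Y_t|X_t)}{\hat P(Y_t|X_t,S_{t-1})},$$
which is nondecreasing in $n$. The minimax risk and the worst case minimax risk are
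$$R_n^{minimax}(\mathcal F,P)=\inf_{\hat P}\sup_{f\in\mathcal F}R_{n,\hat P}(f),\qquad R_n^*=\sup_P R_n^{minimax}(\mathcal F,P).$$

Let $D_P(f,g)=P(f\ne g)$. A prior is a Borel probability measure $\mu$ on the pseudo metric space $(\mathcal F,D_P)$. Its Bayes risk is
$$R_n^{Bayes}(\mu,P)=\inf_{\hat P}\int R_{n,\hat P}(f)\,d\mu(f).$$
Clearly $R_n^{Bayes}(\mu,P)\le R_n^{minimax}(\mathcal F,P)\le R_n^*$.

**Definition 1.** A marginal $P$ and a prior $\mu$ form an *asymptotically least favorable pair* if $R_n^{Bayes}(\mu,P)/R_n^*\to1$ as $n\to\infty$.

### 2.2 Bounds for Bayes methods

The following are special cases of standard bounds (see [17]). Put $\kappa=(1-2\lambda)\log\frac{1-\lambda}{\lambda}$ and $\beta=1-2\sqrt{\lambda(1-\lambda)}$.

**Lemma 2.**

1. *If $\hat P$ is the Bayes method for a discrete prior $\nu$, then for all $f,g\in\mathcal F$,*
$$R_{n,\hat P}(f)\le\log\frac1{\nu(g)}+\kappa nD_P(f,g).$$
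2. *Suppose $f(x)$ is jointly measurable in $(f,x)$, and every open ball of radius $\epsilon$ in $(\mathcal F,D_P)$ has $\mu$-measure at most $p$. Then*
$$R_n^{Bayes}(\mu,P)\ge-\log\left(p+e^{-\beta n\epsilon}\right).$$

*Proof.* Let $p_f$ be the conditional probability of the $n$ labels given the instances. The Bayes mixture is at least $\nu(g)p_g$, and $E_f\log(p_f/p_g)=\kappa nD_P(f,g)$. This gives part 1.

For part 2, the Bayes risk is the expected logarithm of the posterior density of the target with respect to $\mu$. Since relative entropy is nonnegative, this expectation cannot increase if we replace the posterior density by $\sqrt{p_f}/\int\sqrt{p_g}\,d\mu(g)$. Jensen's inequality then gives
$$R_n^{Bayes}(\mu,P)\ge-\int\log\left(\int E_f\sqrt{p_g/p_f}\;d\mu(g)\right)d\mu(f).$$
Here $E_f\sqrt{p_g/p_f}=(1-\beta D_P(f,g))^n$, so the inner integral is at most $p+e^{-\beta n\epsilon}$. ∎

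## 3 Growth function and grid rank

In this section $\mathcal F$ is infinite and has VC dimension $d<\infty$. A *pattern* of $\mathcal F$ on $x_1,\ldots,x_n$ is a word $(f(x_1),\ldots,f(x_n))$ with $f\in\mathcal F$. The growth function $\Pi(n)$ is the largest number of patterns on $n$ points. Any $n+1$ distinct functions can be told apart by at most $n$ points. Together with Sauer's lemma, this gives
$$n+1\le\Pi(n)\le(n+1)^d.$$

**Definition 3.** The *Assouad density* of $\mathcal F$ is
$$dens(\mathcal F)=\limsup_{n\to\infty}\frac{\log\Pi(n)}{\log n}.$$
The *grid rank* $rk(\mathcal F)$ is the largest integer $k$ such that $\Pi(km)\ge m^k$ for all $m\ge1$.

If $k=rk(\mathcal F)$ then $\Pi(n)\ge\lfloor n/k\rfloor^k$, and so
$$1\le rk(\mathcal F)\le\liminf_{n\to\infty}\frac{\log\Pi(n)}{\log n}\le dens(\mathcal F)\le d.$$
In particular, $dens(\mathcal F)>rk(\mathcal F)$ whenever the density is not an integer, and also whenever $\log\Pi(n)/\log n$ fails to converge.

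**Lemma 4.** *If $2d\le n\le n'$, then $\Pi(n')\le(2n'/n)^d\,\Pi(n)$.*

*Proof.* Alon [1] and Frankl [11] proved that for every family of subsets of a finite set there is a family of the same size, closed under taking subsets, that has no more traces than the original on any set. Apply this to $\Pi(n')$ patterns on $n'$ points. The members of the new family are shattered, so they have at most $d$ elements. A uniformly random set of $n$ positions contains a given member with probability at least $((n-d)/n')^d\ge(n/2n')^d$, and it never contains more than $\Pi(n)$ members. Taking expectations proves the lemma. ∎

The next lemma shows that fixing the marginal costs nothing to first order. Its proof uses the device of mixing marginals from Theorem 12 of [16].

**Lemma 5.** *There is a marginal $P_0$ such that*
$$\log\Pi(n)-O(\log\log n)\le R_n^{minimax}(\mathcal F,P_0)\le R_n^*\le\log\Pi(n).$$

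*Proof.* The last inequality is a theorem of Haussler and Barron [15], stated as Theorem 14 in [16].

For each $b\ge1$ choose $2^b$ points carrying $\Pi(2^b)$ patterns. Let $P_0$ be the mixture of their empirical distributions, with weights $6/(\pi^2b^2)$. Given a large $n$, let $m=2^b$ be the largest power of two not exceeding $n/\log^4n$. Let $\mu$ be uniform on $\Pi(m)$ functions that have different patterns on the $b$th set of points.

These functions are at mutual distance at least $\epsilon=6/(\pi^2b^2m)$. Since $n\epsilon$ is at least a constant times $\log^2n$, we have $\beta n\epsilon\ge\log\Pi(m)$ for large $n$. Lemma 2 gives $R_n^{Bayes}(\mu,P_0)\ge\log\Pi(m)-\log2$, and Lemma 4 gives $\log\Pi(m)\ge\log\Pi(n)-O(\log\log n)$. ∎

## 4 Thin families

Let $G$ be a finite family of $\{\pm1\}$-valued words of a common length. Suppose the positions are divided into $J$ consecutive blocks, and let $N\ge2$ be an integer.

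**Definition 6.** For $0\le i\le J$, an *$i$-cell* is an equivalence class of words of $G$ under agreement on the first $i$ blocks. A position $x$ *splits* a set $C$ of words if there are two words of $C$ whose first disagreement is at $x$. The set of positions that split $C$ is denoted by $Z(C)$.

The family $G$ is *$N$-thin* if, for all $0\le i<j\le J$, every $i$-cell is split by at most $N^{j-i+1}$ positions in blocks $i+1,\ldots,j$.

A *$(k,m)$-grid* in $G$ is a set of at most $km$ positions on which $G$ has at least $m^k$ patterns.

**Lemma 7.**

1. *A nonempty set $C$ of words has at least $1+|T\cap Z(C)|$ patterns on any set $T$ of positions.*
2. *Suppose $G$ has VC dimension at most $d$. An $i$-cell that is split by $z$ positions in blocks $i+1,\ldots,j$ contains at most $(z+1)^d$ $j$-cells. If $G$ is $N$-thin, this is at most $N^{3d(j-i)}$.*
3. *Suppose $G$ is $N$-thin. Any collection of $j$-cells inside one $i$-cell, read as words on blocks $i+1,\ldots,j$, is an $N$-thin family with $j-i$ blocks.*

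*Proof.* For part 1, add the positions of $T$ in increasing order. A position in $Z(C)$ separates two words that agree at all earlier positions, so adding it increases the number of patterns.

For part 2, different $j$-cells inside the $i$-cell have different patterns on the $z$ splitting positions. Now apply Sauer's lemma, and note that $N^{h+1}+1\le N^{3h}$ for $h\ge1$.

For part 3, each cell of the new family comes from a subset of a cell of $G$. Deleting the first $i$ blocks, on which the words agree, does not move any first disagreement. ∎

The main combinatorial fact is that a thin family without a grid of dimension $k+1$ grows with exponent at most about $k$. Sauer's lemma alone would give only the exponent $d$.

**Lemma 8.** *Let $d\ge1$, $m\ge2$ and $k\ge0$ be integers, and let $0<\gamma<1$. There are integers $J\ge1/\gamma$ and $N_0$ with the following property. If $N\ge N_0$, and $G$ is an $N$-thin family with $J$ blocks, VC dimension at most $d$, and no $(k+1,m)$-grid, then*
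$$|G|\le N^{(k+\gamma)J}.$$

*Proof.* We use induction on $k$. Any $m$ distinct words can be told apart by at most $m-1$ positions, so a family with no $(1,m)$-grid has fewer than $m$ words. For $k=0$ we may therefore take $J=\lceil1/\gamma\rceil$ and $N_0=m$.

Let $k\ge1$, and let $w$ be the number of blocks that the lemma provides for $k-1$ and $\gamma/2$. Set $b=3dwm^k$. Choose a multiple $h$ of $w$ with $h\ge d(b+1)$, and put
$$q=\lceil12d/\gamma\rceil,\qquad J=qh.$$
Take $N_0$ larger than $Jm$ and larger than the threshold for $k-1$ and $\gamma/2$. Let $G$ be as in the statement, and write $Q=N^{(k-1+\gamma/2)w}$.

*Few positions are wide.* Let $C$ be an $i$-cell with $i+w\le J$. Call a position $x$ *wide* for $C$ if it splits more than $Q$ of the $(i+w)$-cells inside $C$. We claim that at most $mN^b$ positions are wide for $C$.

If $x$ is wide, then by Lemma 7 the $(i+w)$-cells of $C$ that it splits form an $N$-thin family with $w$ blocks and more than $Q$ words. By induction this family has a $(k,m)$-grid. So we can assign to $x$ a collection of $m^k$ cells, each split by $x$, that are told apart by at most $km$ positions in blocks $i+1,\ldots,i+w$. Since $C$ contains at most $N^{3dw}$ $(i+w)$-cells, there are at most $N^b$ possible collections.

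Suppose the same collection were assigned to all members of a set $T$ of $m$ positions. Let $S$ be a set of at most $km$ positions in blocks $i+1,\ldots,i+w$ that tells its cells apart. Each cell has a single pattern on $S$, and by Lemma 7 it has more than $m$ patterns on $T$. Then $G$ has more than $m^{k+1}$ patterns on $S\cup T$, which makes $S\cup T$ a $(k+1,m)$-grid. Hence each collection is assigned to fewer than $m$ positions, and the claim follows.

*A recurrence for the number of cells.* Let $c_i$ be the number of $i$-cells, and fix a multiple $i$ of $h$ with $i<J$. For an $lw$-cell $D$, its *ancestors* are the cells of levels $0,w,\ldots,(l-1)w$ that contain it. Call an $i$-cell $D$ *ordinary* if some position in blocks $i+1,\ldots,i+h$ splits $D$ and is wide for no ancestor of $D$.

Fix a position $x$. At most $Q^l$ of the $lw$-cells are split by $x$ and have no ancestor for which $x$ is wide. This follows by induction on $l$: the $(l-1)w$-cell containing such a cell has the same two properties, and $x$ splits at most $Q$ of the $lw$-cells inside it.

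A position that splits a cell also splits $G$. By thinness, the first $i+h$ blocks contain at most $N^{i+h+1}$ such positions. The number of ordinary $i$-cells is therefore at most
$$N^{i+h+1}Q^{i/w}=N^{(k+\gamma/2)i+h+1}.$$
Each of them contains at most $N^{3dh}$ $(i+h)$-cells.

If $D$ is not ordinary, then every position in blocks $i+1,\ldots,i+h$ that splits it is wide for one of its at most $J$ ancestors. By the claim and Lemma 7, the number of $(i+h)$-cells in $D$ is at most
$$(JmN^b+1)^d\le N^{d(b+1)}\le N^h.$$
Combining the two cases,
$$c_{i+h}\le N^{(k+\gamma/2)i+5dh}+N^hc_i.$$
We iterate this $q$ times, starting from $c_0\le1$. Since $k\ge1$, $q+1\le N$ and $6dh\le\gamma J/2$, we obtain
$$|G|=c_J\le(q+1)N^{(k+\gamma/2)J+5dh}\le N^{(k+\gamma/2)J+6dh}\le N^{(k+\gamma)J}.\qquad∎$$

## 5 Rates for cumulative Bayes risk

The patterns of a VC class need not form a thin family. However, the growth function itself limits the number of cells at which thinness can fail. When the density exceeds the grid rank, every function therefore falls, at one of $J$ sample sizes, into a set of patterns much smaller than the growth function allows.

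**Lemma 9.** *Let $\mathcal F$ be infinite, with VC dimension $d<\infty$ and $dens(\mathcal F)>rk(\mathcal F)$. There are an integer $J$ and an infinite set $\mathcal N$ of powers of two with the following property. For every $N\in\mathcal N$ and all $x_1,\ldots,x_{N^J}\in X$, there are sets $W_i\subseteq\{\pm1\}^{N^i}$, $i\in[J]$, with*
$$|W_i|\le J4^d\,\frac{\Pi(N^i)}N,$$
*such that for every $f\in\mathcal F$ there is an $i$ with $(f(x_1),\ldots,f(x_{N^i}))\in W_i$.*

*Proof.* Let $k=rk(\mathcal F)$. Choose $m\ge2$ with $\Pi((k+1)m)<m^{k+1}$, and $0<\gamma<1$ with $k+2\gamma<dens(\mathcal F)$. Take $J$ and $N_0$ from Lemma 8. Let $\mathcal N$ consist of the powers of two $N\ge\max(N_0,2d)$ for which $\Pi(N^J)\ge N^{(k+2\gamma)J}$. This set is infinite, because $\Pi$ is monotone and so the upper limit defining the density is unchanged along $n=2^{bJ}$.

Let $G$ be the family of patterns on $x_1,\ldots,x_{N^J}$, with blocks chosen so that the first $i$ blocks form $[N^i]$ for each $i\ge1$. For $1\le i<j\le J$, call an $i$-cell $C$ *$j$-crowded* if $|Z(C)\cap[N^j]|>N^{j-i+1}$.

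Let $T$ be a uniformly random subset of $[N^j]$ of size $N^i$. Count the patterns on $[N^i]\cup T$ separately in each $i$-cell $C$. Lemma 7 gives
$$\Pi(2N^i)\ge\sum_C|Z(C)\cap T|.$$
Each $j$-crowded cell contributes more than $N$ to the expectation of the right side. By Lemma 4, the number of $j$-crowded $i$-cells is thus at most $\Pi(2N^i)/N\le4^d\,\Pi(N^i)/N$.

For $i<J$, let $W_i$ consist of the patterns on $[N^i]$ of the $i$-cells that are $j$-crowded for some $j$. These sets have the required size.

Let $W_J$ consist of the words of $G$ that lie in no crowded cell. This family is $N$-thin: for $i\ge1$ the condition holds by construction, and for $i=0$ it holds because the first $j$ blocks have only $N^j$ positions. By the choice of $m$, it has no $(k+1,m)$-grid. Lemma 8 and $\gamma J\ge1$ now give
$$|W_J|\le N^{(k+\gamma)J}\le\Pi(N^J)/N.\qquad∎$$

We can now prove the main theorem.

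**Theorem 10.** *Let $\mathcal F$ be infinite, with finite VC dimension, and suppose $dens(\mathcal F)>rk(\mathcal F)$. This holds in particular if $dens(\mathcal F)$ is not an integer. Then there is a $\delta>0$, depending only on $\mathcal F$, such that the following hold for every noise rate $0<\lambda<1/2$ and every marginal $P$.*

1. *There is a Bayes method $\hat P$ such that for every $f\in\mathcal F$,*
$$\liminf_{n\to\infty}\frac{R_{n,\hat P}(f)}{R_n^*}\le1-\delta.$$
2. *For every prior $\mu$,*
$$\liminf_{n\to\infty}\frac{R_n^{Bayes}(\mu,P)}{R_n^*}\le1-\delta.$$
3. *The Hausdorff dimension of $(\mathcal F,D_P)$ is at most $(1-\delta)\,dens(\mathcal F)$.*

*Proof.* Let $d$ be the VC dimension, take $J$ and $\mathcal N$ from Lemma 9, and put $\delta=1/(2dJ^2)$. Consider a large $N=2^b\in\mathcal N$.

By Assouad's packing bound ([10, Theorem 9.3.1], stated as Theorem 11 in [16]), for every $d'>dens(\mathcal F)$ the $\epsilon$-separated subsets of $(\mathcal F,D_P)$ have size $O(\epsilon^{-d'})$, uniformly in $P$. Hence a maximal $N^{-J}$-separated subset $\mathcal F_N$ has at most $N^{J(d+1)}$ elements. Every $f\in\mathcal F$ is within $N^{-J}$ of one of them.

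Set $a=2J(d+1)+1$ and $\epsilon_i=aN^{-i}\log N$. Draw $N^J$ independent instances from $P$. Two functions at distance greater than $\epsilon_i$ agree on the first $N^i$ instances with probability at most $N^{-a}$. Since $J|\mathcal F_N|^2N^{-a}<1$, we can fix $x_1,\ldots,x_{N^J}$ so that, for every $i\in[J]$, members of $\mathcal F_N$ with the same pattern on the first $N^i$ points are within $\epsilon_i$ of each other.

Let $U_i\subseteq\mathcal F_N$ contain one representative of each pattern of $\mathcal F_N$ on the first $N^i$ points. Let $V_i\subseteq U_i$ contain the representatives whose pattern lies in the set $W_i$ of Lemma 9. Then
$$|U_i|\le\Pi(N^i),\qquad|V_i|\le J4^d\,\Pi(N^i)/N.\tag{1}$$
Every $f\in\mathcal F$ is within $2\epsilon_i$ of $U_i$ for all $i$, and within $2\epsilon_i$ of $V_i$ for at least one $i$.

Define a prior $\nu$ as follows. For every large $N=2^b\in\mathcal N$ and every $i$, spread mass $1/(4Jb^2)$ uniformly over $U_i$, and the same mass over $V_i$ if it is nonempty. The total is less than 1, and we put the remainder on any one function. Let $\hat P$ be the Bayes method for $\nu$.

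Let $t_i=\lfloor N^i/\log N\rfloor$, so that $t_i\epsilon_i\le a$. By Lemma 2 and (1), uniformly in $f$,
$$\sum_{i=1}^JR_{t_i,\hat P}(f)\le\sum_{i=1}^J\log\Pi(N^i)-\log N+O(\log\log N).$$
Lemmas 4 and 5 give $\log\Pi(N^i)\le R_{t_i}^*+O(\log\log N)$. Also,
$$\sum_{i=1}^JR_{t_i}^*\le\sum_{i=1}^Jd\log(t_i+1)\le dJ^2\log N.$$
It follows that for all large $N\in\mathcal N$ and all $f\in\mathcal F$,
$$\sum_{i=1}^JR_{t_i,\hat P}(f)\le\sum_{i=1}^JR_{t_i}^*-\tfrac12\log N\le(1-\delta)\sum_{i=1}^JR_{t_i}^*.\tag{2}$$

For each $f$, some $i$ therefore has $R_{t_i,\hat P}(f)\le(1-\delta)R_{t_i}^*$. All the $t_i$ tend to infinity with $N$, which proves part 1. Integrating (2) with respect to $\mu$ shows that some $i$ has $R_{t_i}^{Bayes}(\mu,P)\le(1-\delta)R_{t_i}^*$, which proves part 2.

For part 3, write $s=dens(\mathcal F)$ and $s'=s-1/(2J)$. The balls of radius $2\epsilon_i$ around the members of $V_i$, for $i\in[J]$, cover $\mathcal F$. By (1), as $N\to\infty$ in $\mathcal N$,
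$$\sum_{i=1}^J|V_i|(4\epsilon_i)^{s'}\le\sum_{i=1}^JN^{(s-s')i-1+o(1)}\le N^{-1/2+o(1)}\to0.$$
So the Hausdorff dimension is at most $s'$, and $s'\le(1-\delta)s$ because $s\le d$. ∎

Part 3 should be compared with equation (4) of [16], which says that the supremum over $P$ of the upper metric dimension of $(\mathcal F,D_P)$ equals the density. With Hausdorff dimension in its place, that identity fails for every VC class of non-integer density.

**Corollary 11.** *If an infinite class of finite VC dimension has an asymptotically least favorable pair, then there is an integer $k$ such that*
$$\lfloor n/k\rfloor^k\le\Pi(n)\le n^{k+o(1)}\qquad\text{and}\qquad R_n^*\sim k\log n.$$
*If a class of finite VC dimension has non-integer density, then there is a marginal $P_0$ under which no prior satisfies $R_n^{Bayes}(\mu,P_0)\sim R_n^{minimax}(\mathcal F,P_0)$.*

*Proof.* By Theorem 10, a least favorable pair forces $dens(\mathcal F)=rk(\mathcal F)$. The first statement then follows from Definition 3 and Lemma 5. For the second, the class is infinite, and the marginal of Lemma 5 has $R_n^{minimax}(\mathcal F,P_0)\sim R_n^*$. Now apply part 2 of Theorem 10. ∎

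Every integer $k\ge1$ occurs in the first statement. Let $X=[k]\times[0,1]$, and for $\theta\in[0,1]^k$ let $f_\theta(i,x)=+1$ exactly when $x\le\theta_i$. Then $\Pi(n)\le(n+1)^k$. With the uniform marginal and the uniform prior, balls of radius $\epsilon$ have mass at most $(2k\epsilon)^k$. Lemma 2 with $\epsilon=k\log n/(\beta n)$ gives Bayes risk at least $k\log n-O(\log\log n)$, so this pair is asymptotically least favorable.

## 6 Classes with nearly least favorable priors

One might expect Theorem 10 to have a stronger form, in which the Bayes risk of a fixed prior drops infinitely often to about $\lfloor dens(\mathcal F)\rfloor\log n$. This is false. In fact $\delta$ has no positive lower bound in terms of the density, even when the VC dimension is as small as the density permits.

**Theorem 12.** *Let $s>1$ be a non-integer and let $\delta>0$. There is a class $\mathcal F$ on a countable instance space, with Assouad density $s$ and VC dimension $\lceil s\rceil$, together with a marginal $P$ and a prior $\mu$, such that for every noise rate $0<\lambda<1/2$,*
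$$\liminf_{n\to\infty}\frac{R_n^{Bayes}(\mu,P)}{R_n^*}\ge1-\delta.$$
*Moreover, for every method $\hat P$, $\mu$-almost every $f$ satisfies $\liminf_{n\to\infty}R_{n,\hat P}(f)/R_n^*\ge1-\delta$.*

Sparse random set systems are a familiar way to control a growth function (see e.g. [8]). Here we need one at every scale, with the same instances serving many functions, and we must keep the scales from combining to raise the density. The targets will be infinite sequences. Each instance will test a prefix of the sequence exactly, and test the next few coordinates against random sets.

### 6.1 The construction

Let $r=\lceil s\rceil$. Fix $0<\epsilon<1$, put $\theta=1+\epsilon$, and choose an integer $L$ with $\theta^{-L}\le\epsilon$. Let $u$ be large in terms of $s$, $\epsilon$ and $L$. For $j\ge1$ define
$$u_j=u\theta^j,\qquad N_j=e^{u_j},\qquad M_j=\lceil N_j^s\rceil,\qquad I_j=\{l\ge1:j-L<l\le j\}.$$
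Let $\Omega=\prod_j[M_j]$, with the uniform product measure $\mu_0$.

For each $j$ we create $K_j=\lceil u_j^2\prod_{l\in I_j}N_l\rceil$ *boxes of level $j$*. A box $\tau$ of level $j$ has a *side* $A_{\tau,l}\subseteq[M_l]$ for each $l\in I_j$. Each element of $[M_l]$ is put in this side with probability $1/N_l$, and all these choices are independent. A sequence $\omega\in\Omega$ *fits* $\tau$ if $\omega_l\in A_{\tau,l}$ for all $l\in I_j$.

Let $\mathcal T_l$ be the set of boxes with a side at $l$, that is, the boxes of levels $l,\ldots,l+L-1$. For large $u$ we have $|\mathcal T_l|\le N_l^\alpha$ for all $l$, where $\alpha=(L+1)\theta^L$. For $T\subseteq\mathcal T_l$ and $y\in[M_l]$, let $\deg_T(y)$ be the number of $\tau\in T$ with $y\in A_{\tau,l}$.

**Lemma 13.** *There is a constant $C_1$ such that, for large $u$, the following holds with probability at least $3/4$. For every $l$ and every nonempty $T\subseteq\mathcal T_l$,*
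$$\sum_{y:\ \deg_T(y)\ge r}\deg_T(y)^s\le C_1|T|^s\log_2(2|T|).\tag{3}$$

*Proof.* Put $\eta=1-s/r>0$ and $C=\max\{2e^{2s},\,2(\alpha+2)/\eta\}$. Fix $l$, and write $N=N_l$ and $M=M_l\le2N^s$. Fix $T$ of size $t$ and an integer $z$ with $r\le z\le t$. Put $v=t/z$ and $\rho=ev/N$. We bound the probability that more than $Cv^s$ elements $y$ have $\deg_T(y)\ge z$.

If $\rho\ge1/e$, then $M\le2e^{2s}v^s\le Cv^s$ and the event is impossible.

Suppose $\rho<1/e$, and let $q=\lceil Cv^s\rceil$. The degrees are independent, and each is at least $z$ with probability at most $\binom tzN^{-z}\le\rho^z$. Also $eM/q\le\rho^{-s}$ and $z-s\ge\eta z$. So the probability of the event is at most
$$\left(\frac{eM\rho^z}q\right)^q\le\rho^{(z-s)q}\le\exp\left(-\eta Ct\,v^{s-1}\log\frac1\rho\right).$$
We have $v^{s-1}\log(1/\rho)\ge\frac12\log N$. If $\rho\le N^{-1/2}$, this holds because $v\ge1$. Otherwise $v>\sqrt N/e$, and it holds for large $N$ because $\log(1/\rho)\ge1$. The probability is therefore at most $N^{-(\alpha+2)t}$.

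There are at most $N^{\alpha t}$ choices of $T$ and at most $t$ choices of $z$. The total probability of all these events is at most $\sum_l\sum_{t\ge1}tN_l^{-2t}$, which is below $1/4$ for large $u$.

If none of them occurs, group the degrees into intervals $[z,2z)$ with $z=r,2r,4r,\ldots$. At most $\log_2(2t)$ groups are nonempty, and each contributes at most $(2z)^sC(t/z)^s$. This gives (3) with $C_1=2^sC$. ∎

Call $\omega\in\Omega$ *good* if the following hold for every $j\ge1$.

- **(G1)** For each $y\in[M_j]\setminus\{\omega_j\}$, the sequence $\omega$ fits some box $\tau$ of level $j$ with $y\notin A_{\tau,j}$.
- **(G2)** At most $u_j^4N_j$ boxes $\tau$ of level $j$ have $\omega_l\in A_{\tau,l}$ for all $l\in I_j\setminus\{j\}$.
- **(G3)** If $\omega$ fits $r$ distinct boxes in $\mathcal T_j$, then their sides at $j$ have only $\omega_j$ in common.

**Lemma 14.** *For large $u$, with probability at least $3/4$, the good sequences have $\mu_0$-measure at least $1/2$.*

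*Proof.* Fix $\omega$ and $j$. For a given $y$, a given box meets the requirement of (G1) with probability at least $\frac12\prod_{l\in I_j}N_l^{-1}$. So (G1) fails with probability at most $M_je^{-u_j^2/2}$.

The number of boxes in (G2) has mean at most $2u_j^2N_j$. By Markov's inequality, (G2) fails with probability at most $2/u_j^2$.

The expected number of boxes in $\mathcal T_j$ that $\omega$ fits is at most $2L\theta^{2L}u_j^2$. Summing over $r$-tuples of distinct boxes and over $y\ne\omega_j$, we see that (G3) fails with probability at most
$$(2L\theta^{2L}u_j^2)^rM_jN_j^{-r}\le2(2L\theta^{2L}u_j^2)^re^{-(r-s)u_j}.$$

For large $u$, each of the three bounds is at most $2/u_j^2$, and their sum over all $j$ is at most $1/8$. By Fubini's theorem the expected measure of the sequences that are not good is at most $1/8$. Markov's inequality finishes the proof. ∎

Fix boxes for which the conclusions of both lemmas hold. An *instance of level $j$* is a pair $(\tau,a)$, where $\tau$ is a box of level $j$ and $a$ is a prefix of length $\max(j-L,0)$ of an element of $\Omega$. Let $X_j$ be the set of these pairs, and $X=\bigcup_jX_j$. Define
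$$f_\omega(\tau,a)=+1\quad\text{if and only if}\quad\omega\text{ begins with }a\text{ and fits }\tau.$$
Let $\mathcal F=\{f_\omega:\omega\text{ is good}\}$.

The values of $f_\omega$ on $X_j$ depend only on $\omega_1,\ldots,\omega_j$. If two good sequences first differ at coordinate $j$, then by (G1) their functions differ on an instance of level $j$.

### 6.2 Dimension, density and risk

*Proof of Theorem 12.* We verify the four required properties in turn.

*The VC dimension is at most $r$.* Consider $r+1$ distinct instances, and let $x_0$ be one whose level $j_0$ is lowest. Suppose $f_\omega\in\mathcal F$ is positive on all of them, and $f_{\omega'}$ is positive on the $r$ instances other than $x_0$.

Let $j\le j_0$. If the prefix of one of these $r$ instances covers coordinate $j$, then $\omega'_j=\omega_j$. Otherwise all their boxes lie in $\mathcal T_j$. These boxes are distinct, because two instances with the same box on which $f_\omega$ is positive also have the same prefix. So (G3) again gives $\omega'_j=\omega_j$. Hence $f_{\omega'}(x_0)=+1$, and the $r+1$ instances are not shattered.

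*The density is at least $s$.* The good sequences have measure at least $1/2$. So for each $j$ there are at least $M_j/2$ good sequences that share their first $j-1$ coordinates and have different $j$th coordinates. By (G1) they are told apart by instances of level $j$ whose prefix is the common one and whose box is counted in (G2). Thus $\Pi(\lfloor u_j^4N_j\rfloor)\ge N_j^s/2$, and $dens(\mathcal F)\ge s$. It follows also that the VC dimension is exactly $r$.

*The density is at most $s$.* Let $S$ be a set of $n$ instances, and let $S(\omega)$ be the subset on which $f_\omega$ is positive. Let $S^j$ consist of the members of $S$ with level in $I_j$, so that $\sum_j|S^j|=Ln$.

If $S(\omega)$ is nonempty and its highest level is $j$, then it is determined by $j$ and $S(\omega)\cap S^j$. Indeed, the prefix of one of its instances of level $j$ determines $f_\omega$ on all levels up to $j-L$. We therefore fix $j$ and count the nonempty sets $S(\omega)\cap S^j$.

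Let $i_0=\max(j-2L,0)$, and let $a$ be a prefix of length $i$, where $i_0\le i\le j$. An instance $(\tau,a')$ is *compatible* with $a$ if $a$ and $a'$ agree on their common coordinates, and $a_l\in A_{\tau,l}$ for every $l\le i$ at which $\tau$ has a side. Let $E(a)$ be the set of instances in $S^j$ that are compatible with $a$ and have level greater than $i$. Let $g(a)$ be the number of distinct sets $S(\omega)\cap E(a)$, as $\omega$ ranges over the sequences beginning with $a$. We claim that
$$g(a)\le\Lambda^{j-i}\max(1,|E(a)|)^s,\qquad\text{where }\Lambda=r+r^s+2^sC_1\log_2(2n).\tag{4}$$

We prove this by downward induction on $i$. It is clear when $E(a)$ is empty, which includes the case $i=j$. Suppose $t=|E(a)|\ge1$. For $y\in[M_{i+1}]$, let $E_y$ consist of the members of $E(a)$ that are compatible with the extended prefix $ay$. Then $E(ay)\subseteq E_y$. If $\omega$ begins with $ay$, then $S(\omega)\cap E(a)$ is a subset of $E_y$, and it is determined by $y$ and $S(\omega)\cap E(ay)$. There are at most $rt^{r-1}\le rt^s$ subsets of $E(a)$ with fewer than $r$ elements. By induction,
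$$g(a)\le rt^s+\Lambda^{j-i-1}\sum_{y:\ |E_y|\ge r}|E_y|^s.\tag{5}$$

A member of $E(a)$ whose prefix covers coordinate $i+1$ lies in exactly one $E_y$. Every other member has a side at $i+1$, and its prefix is determined by its box and by $a$. These other members therefore have distinct boxes, forming a set $T\subseteq\mathcal T_{i+1}$. Consequently
$$|E_y|=\deg_T(y)+e_y,\qquad\text{where }\sum_ye_y\le t.$$
If $\deg_T(y)\ge r$, then $|E_y|^s\le2^s(\deg_T(y)^s+e_y^s)$. If $\deg_T(y)<r\le|E_y|$, then $e_y\ge1$ and $|E_y|\le re_y$. By (3), and since $r\ge2$, the sum in (5) is at most
$$2^sC_1t^s\log_2(2n)+r^st^s.$$
This proves (4).

Every instance of $S^j$ has level greater than $i_0$ and a prefix of length at least $i_0$. So the sets $E(a)$, for $a$ of length $i_0$, partition $S^j$, and $S(\omega)\cap S^j\subseteq E(a)$ when $\omega$ begins with $a$. By (4) there are at most $\Lambda^{2L}|S^j|^s$ nonempty sets $S(\omega)\cap S^j$. Summing over $j$,
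$$\Pi(n)\le1+\Lambda^{2L}(Ln)^s=O\!\left(n^s\log^{2L}n\right).$$
Hence $dens(\mathcal F)=s$, and by Lemma 5, $R_n^*\le(s+o(1))\log n$.

*The risk is large at all large sample sizes.* Let $P$ give mass $p_j=2^{-j}/|X_j|$ to each instance of level $j$. These masses decrease with $j$. Let $\mu$ be the distribution of $f_\omega$ when $\omega$ is drawn from $\mu_0$ conditioned on being good.

Put $\sigma_j=u_1+\cdots+u_j$. For $j>L$ we have $\sigma_{j-L}\le\theta^{-L}\sigma_j\le\epsilon\sigma_j$, and so
$$\log\frac1{p_j}\le(\sigma_j-\sigma_{j-L})+s\sigma_{j-L}+O(j)\le(1+s\epsilon)\sigma_j+O(j).$$
Good sequences that differ in their first $j$ coordinates give functions at distance at least $p_j$. Thus every open ball of radius $p_j$ has $\mu$-measure at most $2e^{-s\sigma_j}$.

Let $n_j=\lceil e^{(1+2s\epsilon)\sigma_j}\rceil$. Since $\sigma_j$ grows exponentially in $j$, we have $\beta n_jp_j\ge s\sigma_j$ for large $j$. Lemma 2 then gives
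$$R_{n_j}^{Bayes}(\mu,P)\ge s\sigma_j-\log3.$$

For the almost sure statement we use a conditioning argument of the kind found in Merhav and Feder [20]. Given $\hat P$, let $H_j$ be the set of $f$ with $R_{n_j,\hat P}(f)\le(s-\epsilon)\sigma_j$. If $j$ is large and $\mu(H_j)>0$, then Lemma 2 applied to $\mu$ conditioned on $H_j$ gives
$$(s-\epsilon)\sigma_j\ge s\sigma_j+\log\frac{\mu(H_j)}3.$$
Hence $\mu(H_j)\le3e^{-\epsilon\sigma_j}$. By the Borel-Cantelli lemma, almost every $f$ lies in only finitely many $H_j$.

Both kinds of risk are nondecreasing in $n$, and $\log n_{j+1}/\sigma_j\to(1+\epsilon)(1+2s\epsilon)$. So both lower limits in the theorem are at least
$$\frac{s-\epsilon}{s(1+\epsilon)(1+2s\epsilon)},$$
which exceeds $1-\delta$ when $\epsilon$ is small enough. ∎

## 7 Star number and Assouad density

For some classes the whole family of patterns can be made thin by ordering the points at random. Lemma 8 then determines the density, with no reference to a prior.

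**Definition 15.** (Hanneke and Yang [14]) The *star number* of $\mathcal F$ is the supremum of the $q$ for which there are points $x_1,\ldots,x_q$ and functions $f_0,\ldots,f_q\in\mathcal F$ such that, for each $l\in[q]$, the function $f_l$ differs from $f_0$ at $x_l$ and at no other of these points.

A shattered set gives such a configuration, so the star number is at least the VC dimension.

**Theorem 16.** *Every class of finite star number has integer Assouad density. If the class is infinite, then $dens(\mathcal F)=rk(\mathcal F)$, and $R_n^*\sim rk(\mathcal F)\log n$.*

*Proof.* A finite class has density 0, so let $\mathcal F$ be infinite, with star number $q$ and grid rank $k$. Choose $m\ge2$ with $\Pi((k+1)m)<m^{k+1}$. Fix $0<\gamma<1$, and take $J$ from Lemma 8 with $d=q$. For large $N$, let $G$ be a family of $\Pi(N^J)$ patterns on $N^J$ points.

Let $\mathcal V$ be the collection of sets of the form "all words of $G$ that agree with $g$ on $S$", where $g\in G$ and $S$ is a set of positions. As in [14], each such set can be defined with $|S|\le q$. Indeed, if no position can be dropped from $S$, then for each $x\in S$ some word differs from $g$ at $x$ and nowhere else in $S$. Hence $|\mathcal V|\le(2N^J+1)^q$.

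For $V\in\mathcal V$, let $\Delta(V)$ be the set of positions at which the words of $V$ do not all agree. Order the positions uniformly at random. For $1\le i<j\le J$, consider the event that $\Delta(V)$ contains more than $N^{j-i+1}$ of the first $N^j$ positions, but none of the first $N^i$. Conditioning on the set of the first $N^j$ positions shows that this event has probability at most
$$(1-N^{1-i})^{N^i}\le e^{-N}.$$
For large $N$ we have $J^2|\mathcal V|e^{-N}<1$, so some order avoids all these events.

Use this order, and let the first $i$ blocks form $[N^i]$. For $i\ge1$, an $i$-cell $C$ belongs to $\mathcal V$, the set $\Delta(C)$ misses the first $N^i$ positions, and $Z(C)\subseteq\Delta(C)$. The thinness condition therefore holds for $i\ge1$, and it is automatic for $i=0$.

Lemma 8 now gives $\Pi(N^J)\le N^{(k+\gamma)J}$ for all large $N$. Since $\Pi$ is monotone, $dens(\mathcal F)\le k+\gamma$. Letting $\gamma\to0$ gives $dens(\mathcal F)=k$, and the statement about $R_n^*$ follows from Lemma 5. ∎

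## 8 Conclusions

For an infinite VC class, the worst case cumulative minimax risk can always be attained to first order with a fixed marginal. It can be attained with a fixed prior as well only when the Assouad density equals the grid rank, and hence is an integer. So the least favorable property of Jeffreys' prior has no extension to all noisy two-class problems of finite VC dimension. This conclusion concerns the Bayes risk of a prior. It does not rule out a Bayes method whose maximum risk is close to the minimax risk.

Three questions remain open.

1. We have not characterized the classes of integer density that have an asymptotically least favorable pair. Corollary 11 gives only a necessary condition.
2. The constant $\delta$ in Theorem 10 depends on the size $m$ of a missing grid. Theorem 12 shows that the density and the VC dimension alone cannot replace $m$, but we do not know the best dependence on it.
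3. Theorem 16 gives $\Pi(n)=n^{k+o(1)}$ for infinite classes of finite star number. In the matrix settings of [18, 19], the corresponding upper bounds hold with a constant factor in place of $n^{o(1)}$. We do not know whether $\Pi(n)=O(n^k)$ holds for every such class.
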